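# Work Efficient Parallel Algorithms from Almost No Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Semisorting, integer sorting, connectivity and minimum spanning forests have parallel algorithms with linear work and polylogarithmic depth. The known algorithms are randomized and, to our knowledge, use $\Omega(\log n)$ random bits. We show that $\mathrm{poly}(\log\log n)$ bits suffice, on a machine with $\Theta(\log n)$-bit words and arbitrary concurrent writes.

First, we give a semisort for word-size keys that reads a seed of any polylogarithmic length. It is always correct, and on each input it performs $O(n)$ work for all but $2^{O((\log\log n)^2)}$ seeds. Thus any failure probability $\delta\ge 2^{-\operatorname{polylog} n}$ costs $\log(1/\delta)+O((\log\log n)^2)$ random bits, whereas fewer than $\log(1/\delta)$ would yield a deterministic algorithm. The same holds for unstable sorting of keys in $[n]$.

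Second, we consider graphs given as cross-linked adjacency arrays. We compute connected components, and minimum spanning forests for word-size integer weights, in $O(m+n)$ work for all but $\operatorname{polylog} n$ seeds. For weights that can only be compared, we prove a Karger–Klein–Tarjan type sampling lemma that needs $O((\log\log n)^2)$ random bits. It gives $O(m+n)$ expected work from $O((\log\log n)^2\log^* n)$ bits.

## 1 Introduction

A parallel algorithm is work efficient if its total number of operations matches the best sequential running time. For several basic problems, randomization is the only known way to combine work efficiency with polylogarithmic depth. Hutton and Melrod [HM26a] studied how reliable such algorithms can be made. They obtained linear work with high probability (*whp*) for semisorting, integer sorting, $(\Delta+1)$-coloring and maximal independent set.

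Randomness has since been removed from the last two problems, by Hutton and Melrod [HM26b] and independently by Ghaffari and Jiang [GJ26]. Those algorithms exploit the fact that the conflicts to be resolved are listed in the input as edges. In semisorting and connectivity, the conflicting items are records with equal keys or vertices in a common region, and finding them is the task itself. We ask how much randomness these remaining problems need.

**Semisorting.** A semisort rearranges $n$ records so that each key occupies one contiguous run. Rajasekaran and Reif [RR89] gave a randomized linear-work sort for keys in $[n]$. Gu, Shun, Sun and Blelloch [GSSB15] gave a semisort with linear expected work, and [HM26a] obtains this bound *whp*. These algorithms draw $\Omega(n)$ random bits. Limited independence greatly reduces the randomness needed for hashing [DGMP92], but a single pairwise independent function with range $[n]$ already takes $\Omega(\log n)$ bits. Deterministically, Bhatt et al. [BDH+91] achieve $O(n\log\log n)$ work, and linear work remains open (see [GJ26]).

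**Graph problems.** Gazit [Gaz91] gave a randomized linear-work algorithm for connectivity. Cole, Klein and Tarjan [CKT96] gave one for the minimum spanning forest (MSF), based on the sampling lemma of Karger, Klein and Tarjan [KKT95]. The deterministic connectivity algorithm of Cole and Vishkin [CV91] loses an inverse-Ackermann factor. The closest earlier work is that of Pettie and Ramachandran [PR08], who obtain linear expected work for parallel connectivity and MSF from polylogarithmically many random bits. Their bound of $\log^* n$ bits is for the sequential MSF problem.

**Our contributions.** We lower the number of random bits to $\mathrm{poly}(\log\log n)$ for all of these problems. Our algorithms use $\Theta(\log n)$-bit words and arbitrary concurrent writes, and graphs are given as cross-linked adjacency arrays. The algorithms are correct and have polylogarithmic depth on every seed. Only their work depends on it.

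Our main results bound the *number* of seeds on which the work bound fails, for seeds of any polylogarithmic length. For semisorting word-size keys, and for unstable sorting of keys in $[n]$, this number is $2^{O((\log\log n)^2)}$ (Theorem 3.1 and Corollary 3.7). For connectivity, and for MSF with word-size integer weights, it is $\operatorname{polylog} n$ (Theorem 4.1). Hence $O((\log\log n)^2)$ and $O(\log\log n)$ random bits, respectively, give linear expected work. Each further bit halves the bound on the failure probability, and $(c+o(1))\log n$ bits give linear work with probability $1-n^{-c}$. The coefficient $c$ cannot be lowered unless the problem has a deterministic linear-work algorithm.

For MSF with weights that can only be compared, which is the setting of [PR08], we obtain linear expected work from $O((\log\log n)^2\log^* n)$ bits (Theorem 4.2). We do not prove a high-probability bound in that setting.

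We leave open whether randomness can be removed entirely. The exponents in our depth bounds are large, and we make no attempt to optimize them.

## 2 Preliminaries

### 2.1 Model and primitives

We use the work-depth model with concurrent reads and writes. Among simultaneous writes to a cell, an arbitrary one succeeds. Put $L=\lceil\log_2 n\rceil$, and assume throughout that $n$ is large. Words have $\Theta(L)$ bits and support arithmetic and bitwise operations. Every lookup table we use is built within the stated bounds.

A *seeded algorithm* takes a string $y\in\{0,1\}^r$ and uses no other randomness. A seed is *bad* for an input if some resolution of the concurrent writes makes the algorithm exceed its stated work bound. We always have $r\le L^c$ for a constant $c$, on which hidden constants and exponents may depend.

Suppose each input has at most $b$ bad seeds. Then $\lceil\log(b/\delta)\rceil$ uniform bits give failure probability at most $\delta$. So does any seed distribution with that much min-entropy. Conversely, an algorithm with failure probability $\delta$ and $r<\log(1/\delta)$ has no bad seed, so fixing its seed makes it deterministic.

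Graphs are stored as *cross-linked adjacency arrays*: each vertex has an array of half-edges, and the two halves of an edge point to each other. We use the following deterministic primitives.

- **Scan, filter and comparison sort.** On $k$ items, scans and filters take $O(k)$ work, and merge sort takes $O(k\log k)$ work [Col88]. Each has depth $O(\log k)$.
- **Counting sort.** Stably sorting $k$ items with keys in $[b]$ takes $O(k+b)$ work and $O(b+\log k)$ depth (see [HM26b, Lemma 2.1]).
- **Small sets.** One thread can maintain a set of $\operatorname{polylog} n$ integers of $O(L)$ bits under insertion, deletion, membership, predecessor and successor in $O(1)$ time per operation [PT14]. In particular, it can sort such a set in linear time.
- **Forest contraction.** Given a forest as cross-linked adjacency arrays, Euler tours and list contraction group its vertices by tree in linear work and polylogarithmic depth [TV85, CV86]. Hence a marked forest inside a graph can be contracted in work linear in the size of the graph. We always discard the resulting loops and isolated vertices.

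We also need a simple variant of counting sort.

**Lemma 2.1.** *For any $b\le\operatorname{polylog} n$, a list of $k$ distinct integers from $[U]$, where $U\le\mathrm{poly}(n)$, can be sorted in $O(k+U/b+b)$ work and polylogarithmic depth.*

*Proof.* Counting sort the integers by their remainders modulo $b$, and keep a counter for each possible quotient. Process the remainders in increasing order. The integers with the current remainder have distinct quotients, so each can read and increment its counter without conflict. The value it reads is its rank among the integers with that quotient. A scan of the counters then gives the final positions. ∎

### 2.2 Concentration bounds

Let $Q\le\operatorname{polylog} n$ be a power of two, and let $\pi$ be uniform among the first $Q$ primes. Both $\pi$ and its index have $O(\log L)$ bits. For distinct $\ell$-bit integers $x,x'$, the difference has at most $\ell$ prime factors, so

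$$\Pr[x\equiv x' \pmod \pi]\le \ell/Q. \tag{2.1}$$

**Lemma 2.2.** *Let $p,\varepsilon\ge1/\operatorname{polylog} n$, with $p\le 1$ a power of two. There is a random set $R$ of $O(L)$-bit integers, determined by $O(\log L)$ random bits, that contains each integer with probability $p$ and satisfies*

$$\Pr\big[|R\cap A|\le p|A|/2\big]\le \frac{64}{(p|A|)^2}+\varepsilon$$

*for every fixed nonempty set $A$. The set $R\cap[k]$ can be listed in $O(|R\cap[k]|)+\operatorname{polylog} n$ work and polylogarithmic depth.*

*Proof.* Take a binary field of polylogarithmic size that is larger than both $1/p$ and the $Q$th prime. Choose $\pi$ as above and a uniformly random polynomial $\varphi$ of degree at most three over the field. Put $i\in R$ if the first $\log(1/p)$ bits of $\varphi(i\bmod\pi)$ are zero. This has probability $p$. Membership has period $\pi$, which gives the listing bound.

Let $X=|R\cap A|$ and $\mu=p|A|$. We may assume $\mu\ge1$. Under full independence we would have $\mathbf E(X-\mu)^4\le\mu+3\mu^2\le4\mu^2$. Expand this moment into $|A|^4$ terms. Conditioned on $\pi$ separating the distinct indices in a term, that term has its fully independent value. By (2.1), each term therefore changes by at most $12\ell/Q$, where $\ell=O(L)$. Markov's inequality bounds the probability in the lemma by $64/\mu^2+192\ell/(Qp^4)$. Choose $Q$ to make the last term at most $\varepsilon$. ∎

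### 2.3 Extractors and small-bias generators

**Theorem 2.3 (Guruswami–Umans–Vadhan [GUV09]).** *There is a constant $C$ with the following property. Whenever $C\log(\ell/\varepsilon)\le t\le \ell/2$, there is a polynomial-time function*

$$\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^t,\qquad d\le C\log(\ell/\varepsilon),$$

*that is a strong extractor for entropy $2t$. In particular, if $x$ is uniform on a set $S$ with $|S|\ge2^{2t}$, then the statistical distance of $\mathrm{Ext}(x,z)$ from uniform, averaged over $z$, is at most $\varepsilon$.*

For such a set $S$ and a given $z$, call $x\in S$ *crowded* if more than $2|S|/2^t$ points of $S$ share its output. The outputs of crowded points have more than twice their uniform probability. So the fraction of crowded points is at most twice the statistical distance, and

$$\mathbf E_z[\text{number of crowded points}]\le2\varepsilon|S|. \tag{2.2}$$

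**Theorem 2.4 (Alon–Goldreich–Håstad–Peralta [AGHP92]).** *For all $\ell,\lambda$ there is a polynomial-time map $g$ from $2\lambda+2\log\ell+O(1)$ bits to $\ell$ bits such that $|\mathbf E_u(-1)^{\langle v,g(u)\rangle}|\le2^{-\lambda}$ for every nonzero $v\in\{0,1\}^\ell$.*

### 2.4 Sharing a seed among many pieces

Following the approach of [HM26a] for graphs, we will cut an instance into polylogarithmically many balanced pieces. A few of the pieces can then afford an inefficient algorithm. The next lemma assigns a seed to each piece. It is the usual view of an extractor as a sampler [Zuc97].

**Lemma 2.5.** *Let $r,s\le \operatorname{polylog} n$, with $s$ at least a sufficiently large multiple of $\log L$. Let $D$ be a sufficiently large polylogarithmic power of two. From $y\in\{0,1\}^r$ one can compute $z_1(y),\dots,z_D(y)\in\{0,1\}^s$ in polylogarithmic work so that the following holds. For any sets $B_1,\dots,B_D\subseteq\{0,1\}^s$ of density at most $1/L$, fewer than $2^{2s}$ seeds $y$ satisfy*

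$$|\{i:z_i(y)\in B_i\}|>2D/L.$$

*Proof.* Pad $y$ with zeros to length at least $2s$, and apply Theorem 2.3 with $t=s$ and $\varepsilon=1/L$. Take $D\ge2^d$ and $z_i(y)=\mathrm{Ext}(y,i\bmod 2^d)$. Suppose $2^{2s}$ seeds satisfied the inequality. For $y$ uniform among them and $i$ uniform in $[D]$, we would have $\Pr[z_i(y)\in B_i]>2/L$. The extractor property bounds this probability by $1/L+\varepsilon=2/L$, a contradiction. ∎

## 3 Semisort

### 3.1 Overview

#### 3.1.1 The sampling framework

The algorithms of [RR89, GSSB15, HM26a] share an outline. They estimate key frequencies from a sample, allocate space accordingly, and send records to random slots. Lemma 2.2 provides the sample from $O(\log L)$ bits. The difficulty lies in the placement. An unknown set of $K$ positions must be mapped almost injectively into a range not much larger than $K$. This must take constant time per record, and it must work for every $K$.

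#### 3.1.2 Our approach

**Step 1.** By Lemma 2.1, a range of size $K\operatorname{polylog} n$ can be compacted in linear work. A hash function with such a range is a lossless condenser, and extractors give one with a short seed. It is too slow to evaluate on every record. We tabulate it on a fraction of the input bits and handle the remaining bits with one exclusive-or. This step adapts the zig-zag construction of Capalbo, Reingold, Vadhan and Wigderson [CRVW02]. Tabulating small expanders to obtain constant-time hashing goes back to Siegel [Sie04].

**Step 2.** With this hash function, one round of placement succeeds for all but a $1/L$ fraction of the records, with probability $1-1/L$. The remaining records are comparison sorted.

**Step 3.** We deterministically cull a few keys and divide the others into balanced ranges. Each range is an independent instance and receives its seed from Lemma 2.5.

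#### 3.1.3 Results and organization

**Theorem 3.1.** *For every seed length $r\le\operatorname{polylog} n$, there is a seeded algorithm that semisorts $n$ records with word-size keys. On every seed it is correct and uses $O(n)$ space, $O(n\log n)$ work and polylogarithmic depth. For each input, its work is $O(n)$ on all but $2^{O((\log\log n)^2)}$ seeds.*

Section 3.2 constructs the hash function. Section 3.3 gives the algorithm and proves the theorem, and Section 3.4 derives two consequences.

### 3.2 Constant-time hashing from a short seed

Define $\operatorname{loss}(h,S)=|S|-|h(S)|$. For $S'\subseteq S$ and any $h,h'$,

$$\operatorname{loss}(h,S)\le|S\setminus S'|+\operatorname{loss}(h,S'),\qquad \operatorname{loss}(h'\circ h,S)=\operatorname{loss}(h,S)+\operatorname{loss}(h',h(S)). \tag{3.1}$$

A random function $h$ is *$(k,\varepsilon)$-lossless* if $\mathbf E[\operatorname{loss}(h,S)]\le\varepsilon|S|$ for every fixed set $S$ with $|S|\le2^k$. Throughout this subsection, $\ell=O(L)$ and $\varepsilon\ge1/\operatorname{polylog} n$.

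We begin with a slow construction, using repeated extraction as in [WZ99].

**Lemma 3.2.** *For every $k=O(L)$ there is a $(k,\varepsilon)$-lossless function from $\ell$ bits to $k+O(\log L)$ bits. It uses $O(\log^2L)$ random bits and can be evaluated in $\mathrm{poly}(L)$ time.*

*Proof.* If $k\ge\ell$, use the identity. Otherwise put $\varepsilon'=\varepsilon/L$ and $k_1=k$. While $k_i>3C\log(\ell/\varepsilon')+24$, set

$$t_i=\lfloor k_i/3\rfloor,\qquad k_{i+1}=k_i-t_i+1,$$

and append $t_i$ bits extracted from $x$ to the output, using error $\varepsilon'$ and a fresh seed. Since $k_{i+1}\le 3k_i/4$, there are $O(\log L)$ stages. Their outputs have total length $k+O(\log L)$. Finally, append $x\bmod\pi$ for a fresh random prime $\pi$.

Fix $S$ with $|S|\le2^k$. In the analysis we discard points so that, before stage $i$, each class of retained points with equal outputs so far has size at most $2^{k_i}$. These classes do not depend on the seed of stage $i$. A class with fewer than $2^{2t_i}\le2^{k_{i+1}}$ points already meets the next bound. From every other class we discard the crowded points, which leaves subclasses of size at most $2^{k_i-t_i+1}=2^{k_{i+1}}$. By (2.2), a stage discards at most $2\varepsilon'|S|$ points in expectation.

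After the last stage, the classes have polylogarithmic size. By (2.1), with a large enough polylogarithmic $Q$, a retained point shares its residue with another point of its class with probability at most $\varepsilon'$. By (3.1), the expected loss is $O(\varepsilon'\log L)|S|\le\varepsilon|S|$. ∎

This lemma is the only source of the square in Theorem 3.1. We next remove up to $\lambda:=\lfloor L/20\rfloor$ bits with a single table lookup.

**Lemma 3.3.** *For $0\le\Delta\le\min\{\lambda,\ell\}$ there is an $(\ell-\Delta,\varepsilon)$-lossless function from $\ell$ bits to $\ell-\Delta+O(\log L)$ bits that uses $O(\log^2L)$ random bits. After preprocessing with $\sqrt n\operatorname{polylog} n$ work and polylogarithmic depth, it can be evaluated in constant time.*

*Proof.* If $\ell\le10\lambda$, tabulate the function of Lemma 3.2. Otherwise write the input as $(a,b)$, where $b$ has $10\lambda$ bits, and let $M=2^{10\lambda}=O(\sqrt n)$. We use three maps:

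- $e(b)$ extracts $3\lambda$ bits from $b$, with error $\varepsilon/8$ and a random seed.
- $g$ is the generator of Theorem 2.4, from $3\lambda$ bits to $\ell-10\lambda$ bits. It ignores surplus input bits.
- $\psi(b)$ is a $(10\lambda-\Delta+3,\varepsilon/2)$-lossless function from Lemma 3.2, with an independent seed.

Define

$$h(a,b)=\big(a\oplus g(e(b)),\ \psi(b)\big).$$

The output has the required length, and a table with $M$ entries stores $g(e(b))$ and $\psi(b)$ for every $b$.

Fix $S$ with $|S|\le \eta2^\ell$, where $\eta=2^{-\Delta}$. Let $S_a=\{b:(a,b)\in S\}$ be *row* $a$, and say that $(a,b)$ *lands* in row $a\oplus g(e(b))$. We show that after discarding a few points, at most $5\eta M$ points land in any row.

Call row $a$ *light* if $|S_a|<2^{6\lambda}$, and *heavy* otherwise. A row receives points from at most $2^{3\lambda}$ rows. Hence it receives at most $2^{9\lambda}\le\eta M$ points from light rows.

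From each heavy row, discard the points that are crowded under $e$. By (2.2), their expected number is at most $\varepsilon|S|/4$. Put

$$f(a)=|S_a|/M,\qquad f'(a)=\mathbf E_u\, f(a\oplus g(u)).$$

The number of remaining points from heavy rows that land in row $a$ is at most

$$\sum_{u\in\{0,1\}^{3\lambda}} \frac{2|S_{a\oplus g(u)}|}{2^{3\lambda}}=2Mf'(a).$$

Let $\bar f\le\eta$ be the mean of $f$. Passing from $f$ to $f'$ multiplies each nonconstant Fourier coefficient by at most $2^{-\lambda}$ in absolute value. Since $0\le f\le1$, Parseval's identity gives

$$\sum_a(f'(a)-\bar f)^2\le2^{-2\lambda}\sum_af(a)^2\le2^{-2\lambda}|S|/M.$$

If $f'(a)>2\eta$, then $(f'(a)-\bar f)^2\ge\eta f'(a)/2$. Therefore

$$\sum_{a:\,f'(a)>2\eta}2Mf'(a)\le \frac{4\cdot2^{-2\lambda}}{\eta}|S|\le4\cdot2^{-\lambda}|S|\le\varepsilon|S|/4 .$$

Discard also the points from heavy rows that land in a row with $f'(a)>2\eta$.

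Each row now receives at most $5\eta M\le2^{10\lambda-\Delta+3}$ retained points. Points landing in the same row have distinct $b$-parts, and these sets do not depend on $\psi$. So $\psi$ loses at most $\varepsilon|S|/2$ of them in expectation. Adding the discarded points, as in (3.1), completes the proof. ∎

**Theorem 3.4.** *There is $P=\operatorname{polylog} n$ such that one seed of $O(\log^2L)$ bits determines, for every $0\le k\le2L$, a $(k,\varepsilon)$-lossless function $h_k$ from words to $[2^kP]$. After preprocessing with $\sqrt n\operatorname{polylog} n$ work and polylogarithmic depth, each $h_k$ can be evaluated in constant time.*

*Proof.* Let $\ell$ denote the current length, initially the word size. If $\ell\le k$, use the identity. While $\ell-k>\lambda$, apply Lemma 3.3 with $\Delta=\lambda$. Each application shortens the string by at least $\lambda/2$ bits, so there are $O(1)$ of them. Then apply the lemma once with $\Delta=\ell-k$, which leaves $k+O(\log L)$ bits.

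The applications use independent seeds and divide the error $\varepsilon$ among them, so (3.1) bounds the total loss. The claim concerns each $k$ separately, so all values of $k$ can use the same seeds. ∎

### 3.3 Algorithm

#### 3.3.1 Parameters and notation

We first semisort one piece, consisting of $\nu\le n$ records. Let $p$ be the power of two in $(L^{-3}/2,L^{-3}]$, and let $\varepsilon=L^{-9}$. The *local seed* has $s=O(\log^2L)$ bits. Independent parts of it determine the sample of Lemma 2.2 and the functions $h_k$ of Theorem 3.4.

| Symbol | Meaning |
|---|---|
| $R$ | sampled positions of the piece |
| $I_x$ | positions of the records with key $x$ |
| $\sigma_x$ | $\lvert R\cap I_x\rvert$ |
| $K_x$ | *capacity* of $x$: the least power of two that is at least $L^5+2\sigma_x/p$ |
| $h$ | the function $h_{\lceil\log\nu\rceil}$ |

Summing over the keys of the piece, we always have

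$$\sum_xK_x\le2L^5\nu+4\nu/p\le3L^5\nu. \tag{3.2}$$

**Algorithm 1: Semisorting one piece**

1. **Sampling.** Comparison sort the sampled records and compute the capacities of their keys. All other keys have the minimum capacity.
2. **Claiming cells.** Every record with key $x$ writes its position to cell $h(x)$. Then, for each capacity in increasing order, one sampled record of each sampled key $x$ with that capacity overwrites cell $h(x)$ with its position. The record left in a cell is its *representative*, and that record's key *owns* the cell.
3. **Allocation.** A scan over the representatives gives each owner $x$ its own interval of $K_xP$ slots.
4. **Placement.** If record $i$ has an owner key $x$, it writes $i$ to slot $h_{\log K_x}(i)$ of that interval. It is *placed* if its write succeeds. All other records are *leftovers*.
5. **Sorting.** Sort the placed records by slot number, using Lemma 2.1 with $b=3L^5P$. Comparison sort the leftovers by key.
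6. **Packing.** Each owner now has one run of placed records and at most one run of leftovers. Report both lengths to its representative, and use a scan to copy the two runs next to each other. Append the runs of the remaining keys.

The output is semisorted for every seed, and the depth is polylogarithmic. A cell or slot is read only after it has been written, so these arrays need no initialization. They occupy $O(L^5P\nu)$ words. If there are $Z$ leftovers, the work is

$$O\big(\nu+(|R|+Z)L\big)+\sqrt n\operatorname{polylog} n. \tag{3.3}$$

#### 3.3.2 Sampling and allocation guarantees

**Lemma 3.5.** *For each piece, all but a $1/L$ fraction of the local seeds give $|R|+Z\le\nu/L$, however the concurrent writes are resolved.*

*Proof.* Call a key $x$ *underestimated* if $|I_x|>K_x$, and let $X_j=\{x:K_x\ge2^j\}$. We claim that

$$Z\le\sum_{x\text{ underestimated}}|I_x|\;+\;\sum_{j\ge0}2^j\operatorname{loss}(h,X_j)\;+\sum_{x\text{ not underestimated}}\operatorname{loss}(h_{\log K_x},I_x). \tag{3.4}$$

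The first sum covers all records of underestimated keys. For the second, note that an owner has the largest capacity among the keys mapped to its cell. So every cell of $h(X_j)$ is owned by a key of $X_j$, and exactly $\operatorname{loss}(h,X_j)$ keys of $X_j$ are not owners. A key of capacity $2^j$ that is not underestimated has at most $2^j$ records. The third sum covers the failed writes of the remaining owners in Step 4. This proves (3.4). Its right side depends only on the input and the seed.

An underestimated key has $|I_x|>L^5$ and $\sigma_x<p|I_x|/2$. By Lemma 2.2, each key is underestimated with probability $O(L^{-4})$, so the first sum has expectation $O(\nu/L^4)$.

Now condition on $R$, which fixes all the sets in (3.4). By Theorem 3.4 and (3.2), the second sum has expectation at most $2\varepsilon\sum_xK_x\le6\nu/L^4$. The third has expectation at most $\varepsilon\nu$.

Finally, $\mathbf E|R|\le\nu/L^3$. By Markov's inequality, $|R|$ plus the right side of (3.4) exceeds $\nu/L$ with probability $O(L^{-2})\le1/L$. ∎

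#### 3.3.3 Culling and the overall work bound

The next lemma is an analogue for keys of the culled balanced partition of [HM26a]. Its proof is standard regular sampling.

**Lemma 3.6.** *Let $D\le\operatorname{polylog} n$. In deterministic $O(n)$ work and polylogarithmic depth, the records can be divided into fewer than $D$ single-key groups and at most $D$ pieces. Each piece has at most $3n/D$ records, and no key is split between two of these sets.*

*Proof.* Cut the input into blocks of $LD$ records. Sort each block by key and position using the small-set structure. Select every $L$th record of each sorted block, and merge sort these at most $n/L$ records. Take every $(\lfloor n/(LD)\rfloor+1)$th key of the result as a *splitter*. There are fewer than $D$ splitters.

The records equal to a splitter form a single-key group. The records in each open interval determined by the splitters form a piece. A record finds its set by one constant-time predecessor search, and a stable counting sort collects the sets.

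An open interval contains at most $n/(LD)$ selected records. A block with $\sigma$ selected records in the interval has fewer than $(\sigma+1)L$ records in it. So a piece has at most $L\big(n/(LD)+\lceil n/(LD)\rceil\big)\le3n/D$ records. ∎

*Proof of Theorem 3.1.* Choose $D\ge L^5P$ large enough for Lemma 2.5, and apply Lemma 3.6. Run Algorithm 1 on the pieces one after another, giving piece $i$ the local seed $z_i(y)$. Concatenate the results with the single-key groups.

*Work.* Let $B_i$ be the set of exceptional local seeds for piece $i$ in Lemma 3.5. The pieces do not depend on $y$, so neither do the sets $B_i$. By Lemma 2.5, for all but $2^{2s}=2^{O((\log\log n)^2)}$ seeds $y$, at most $2D/L$ pieces receive an exceptional local seed.

The last terms of (3.3) sum to $o(n)$. Apart from these, an exceptional piece costs $O(nL/D)$ and any other piece costs $O(\nu)$. The total is $O(n)$. On an arbitrary seed, (3.3) gives $O(nL)$.

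*Depth and space.* There are polylogarithmically many pieces, each of polylogarithmic depth. They reuse the same $O(L^5P\cdot n/D)=O(n)$ words. ∎

### 3.4 Applications: integer sorting and aggregation

The following reduction is the one used in [HM26a].

**Corollary 3.7.** *The bounds of Theorem 3.1 hold for unstable sorting of $n$ records with keys in $[n]$.*

*Proof.* Semisort, and record the length of each run in an array indexed by key. A scan of this array gives the destination of each run. ∎

An *aggregation* takes key-value pairs and returns to each pair the combination of all values with its key. The combining operation is associative and commutative, and takes constant time. One seed serves an entire computation built from aggregations.

**Corollary 3.8.** *Suppose a computation makes $T\le\operatorname{polylog} n$ aggregation calls on word-size keys, of total length $O(n)$. Suppose also that each call is determined by the input and the earlier answers. Then the calls can share one seed of polylogarithmic length. They have polylogarithmic depth, and take $O(n)$ total work on all but $2^{O((\log\log n)^2)}$ seeds.*

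*Proof.* An aggregation is a semisort followed by scans. Its answer does not depend on the seed, so the sequence of calls is fixed by the input. Use merge sort for calls shorter than $n/(TL)$. Apply Theorem 3.1 to the others, and take the union of their sets of bad seeds. ∎

## 4 Graph Algorithms

Let $G$ be a simple graph with $n$ vertices and $m$ edges, given as cross-linked adjacency arrays. An edge list can first be put in this form by Corollary 3.7, using a separate seed. We break ties between weights by edge index, so the MSF is unique. Contracting it gives the connected components.

**Theorem 4.1.** *For every seed length $r\le\operatorname{polylog} n$, there is a seeded algorithm that computes the connected components of $G$, and its MSF if the weights are word-size integers. On every seed it is correct and uses $O((m+n)\log\log n)$ work and polylogarithmic depth. For each input, its work is $O(m+n)$ on all but $\operatorname{polylog} n$ seeds.*

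**Theorem 4.2.** *If the weights can only be compared, the MSF of $G$ can be computed in $O(m+n)$ expected work and polylogarithmic depth from $O((\log\log n)^2\log^*n)$ random bits. The output is always correct.*

A *Borůvka step* contracts the lightest edge at every vertex. These edges belong to the MSF. The step takes linear work and at least halves the number of non-isolated vertices.

### 4.1 Connectivity and integer weights

Fredman and Tarjan [FT87] grow small trees one at a time, and Fredman and Willard [FW94] perform such a pass in linear time for integer weights. We use the seed only to schedule a pass of this kind, so that trees grown at the same time seldom meet. The rest of the algorithm is deterministic.

#### 4.1.1 Stage I: growing small trees

Replace each vertex by a path with one node per half-edge. Give the path edges distinct weights below all the original weights. The resulting graph $G'$ has $N=2m$ nodes and maximum degree three. Its MSF consists of the path edges and the MSF of $G$.

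Let $\tau=\lceil\log L\rceil$. Choose $s=O(\log L)$ and $D$ large enough for Lemma 2.5, with $2^s\ge L^6$. Divide the nodes by index into $D$ pieces of size at most $\lceil N/D\rceil$. The local seed $z_i(y)$ selects a prime $\pi_i$ among the first $2^s$ primes. A node $v$ of piece $i$ gets the *color* $(i,\ v\bmod\pi_i)$. There are polylogarithmically many colors. A node *clashes* if another node within distance $2\tau$ has the same color.

**Lemma 4.3.** *For all but $\operatorname{polylog} n$ seeds, $O(N/L+D)$ nodes clash.*

*Proof.* Nodes in different pieces have different colors, so the clashes in piece $i$ depend only on $z_i$. There are $O(2^{2\tau})=O(L^2)$ nodes within distance $2\tau$ of a given node. By (2.1), for a uniform local seed, the node clashes with probability $O(L^3/2^s)=O(L^{-3})$.

Let $B_i$ be the set of local seeds for which more than a $1/L$ fraction of piece $i$ clashes. By Markov's inequality, $B_i$ has density at most $1/L$. By Lemma 2.5, all but $2^{2s}=\operatorname{polylog} n$ seeds give at most $N/L+(2D/L)\lceil N/D\rceil$ clashing nodes. ∎

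Counting sort the nodes by color and process the colors in turn. Initially no node is marked. Each unmarked node $v$ of the current color starts a private tree $T=\{v\}$ and repeats the following.

1. If $|T|=\tau$, or no edge leaves $T$, stop.
2. Flag the lightest edge leaving $T$. If its other endpoint is marked, stop. Otherwise add that endpoint to $T$.

When all searches of the color have stopped, mark the nodes of their trees.

A search keeps the at most $3\tau$ edges leaving $T$ in a small-set structure. When a node joins $T$, each of its edges is deleted if present and inserted otherwise. The search therefore takes $O(|T|)$ work.

**Lemma 4.4.** *The flagged edges belong to the MSF of $G'$, and contracting them leaves at most $N/\tau$ non-isolated vertices. If $k$ nodes clash, the searches take $O(N+\tau k)$ work.*

*Proof.* Each flagged edge is the lightest across some cut, so it belongs to the MSF.

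We show by induction over the colors that the flagged component of every marked node either has at least $\tau$ nodes or spans a component of $G'$. This is immediate for a search that stops in Step 1. A search that stops in Step 2 is joined to a node marked earlier. Every node is eventually marked, which gives the bound $N/\tau$.

Trees of different colors are disjoint, since marked nodes are never added. Two trees of the same color can meet only if their roots are within distance $2\tau$, in which case both roots clash. So the trees with non-clashing roots have at most $N$ nodes in total, and each other tree has at most $\tau$. ∎

#### 4.1.2 Stage II: finishing deterministically

We use sorted packets of edges, in the spirit of Gabow, Galil, Spencer and Tarjan [GGST86].

**Lemma 4.5.** *Consider a multigraph with $n'$ vertices and $O(m)$ edges, whose weights are distinct $O(L)$-bit integers. For any $b\le\operatorname{polylog} n$, we can perform $b$ Borůvka steps in $O(m+bn'+b^2)$ work and polylogarithmic depth.*

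*Proof.* Cut each adjacency array into *packets* of at most $b$ half-edges. Sort a copy of each packet by weight, using the small-set structure. There are $O(n'+m/b)$ packets. We postpone contraction, and instead keep the $n'$ vertices labeled and grouped by their tree in the forest chosen so far.

In one step, each packet drops its lightest remaining edge for as long as that edge has both endpoints in one tree. Over all steps, the dropped edges cost $O(m)$. A segmented scan over the packets then finds the lightest edge leaving each tree. An edge chosen from both ends is kept once.

It remains to regroup the vertices. The half-edges of the forest chosen so far occupy at most $2n'$ distinct positions in the concatenated adjacency arrays. Sort these positions by Lemma 2.1, in $O(n'+m/b+b)$ work. This gives cross-linked adjacency arrays for the forest, and forest contraction supplies the new groups and labels.

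Apart from dropped edges, a step thus costs $O(n'+m/b+b)$. After $b$ steps we contract the forest in $O(m+n')$ work. ∎

*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.4, Stage I takes $O(m+n)$ work on all but $\operatorname{polylog} n$ seeds, and $O(m\tau+n)$ work on every seed. Its depth is polylogarithmic because the number of colors is. It leaves $O(m/\tau)$ vertices.

Apply Lemma 4.5 with $b=\tau$, which leaves $O(m/L)$ vertices. Apply it again with $b=\Theta(L)$ large enough to complete the forest. Each application takes $O(m+n)$ work. For connectivity, use the edge indices as weights. ∎

### 4.2 Weights that can only be compared

#### 4.2.1 A sampling lemma with a short seed

For a set $R$ of edges, call an edge $e$ *$R$-heavy* if its endpoints are joined by edges of $R$ that are all lighter than $e$. Otherwise call it *$R$-light*. No $R$-heavy edge is in the MSF.

Karger, Klein and Tarjan [KKT95] bound the number of light edges by exposing an independent sample one edge at a time. Pettie and Ramachandran [PR08] reorganize the algorithm so that samples with limited independence suffice. Our sample is a union of only $O(\log\log n)$ sets from Lemma 2.2. We analyze it through a contraction process that shrinks the graph at a doubly exponential rate, as in the connectivity algorithm of Andoni et al. [ASS+18]. The algorithm never carries out this process.

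**Lemma 4.6.** *Let $p$ be a power of two with $1/\operatorname{polylog} n\le p\le2^{-16}$. Consider a loopless multigraph with $n'\le n$ vertices and $m'\le n^2$ numbered edges of distinct weights. From $O(\log^2L)$ random bits one can draw a set $R$ of edges with*

$$\mathbf E|R|\le pm',\qquad \mathbf E[\text{number of $R$-light edges}]=O(pm'+n'/p^3).$$

*Drawing $R$ takes $O(m')+\operatorname{polylog} n$ expected work and polylogarithmic depth.*

*Proof.* Set

$$p_i=p2^{-i},\qquad x_1=1/p,\qquad x_{i+1}=x_i^{5/4},\qquad k_i=\lceil2x_i/p_i\rceil.$$

Let $I=O(\log L)$ be the first index with $x_I\ge n$. Draw independent sets $R_1,\dots,R_I$ from Lemma 2.2, with rates $p_i\ge1/\operatorname{polylog} n$ and error $\varepsilon=p/L$. Let $R$ be their union. The bounds on the seed length, the size and the work follow at once.

*The process.* We maintain a set of *live* edges and a partition of the vertices into *clusters*, each with a *center*. Live edges join different clusters and satisfy the following invariant.

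> $(\ast)$ Each endpoint of a live edge $e$ is joined to the center of its cluster by edges of $R$ that are lighter than $e$.

Initially the clusters are single vertices and all edges are live. The state before round $i$ will depend only on $R_1,\dots,R_{i-1}$. Let $N_i$ be the number of clusters that have a live edge at that time.

A *bundle* is the nonempty set of all live edges between two given clusters. Its *head* is its lightest edge. In round $i$, each cluster *selects* its $k_i$ bundles with the lightest heads, or all its bundles if it has at most $k_i$. A cluster with more than $k_i$ bundles *succeeds* if more than $p_ik_i/2\ge x_i$ of its selected heads lie in $R_i$, and *fails* otherwise.

We retire all edges of selected bundles and all edges at failed clusters. Every surviving edge then joins two successful clusters, and is heavier than all the selected heads of both.

Next we choose a set $H$ of clusters such that each successful cluster is in $H$ or has a selected head in $R_i$ leading to $H$. There is such a set with

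$$|H|\le N_i\,\frac{1+\ln x_i}{x_i}\le\frac{2N_i}{\sqrt{x_i}}.$$

To see this, include each of the $N_i$ clusters independently with probability $(\ln x_i)/x_i$, and then add every successful cluster that is not yet served. The heads of a cluster lead to distinct clusters, so each cluster is added in this way with probability at most $1/x_i$. We take a smallest such set $H$, chosen by a fixed rule.

Merge each successful cluster $A\notin H$ into a cluster $B\in H$, along a selected head $f\in R_i$ of $A$. Keep the center of $B$. If $e$ is a surviving edge at $A$, then $f$ is lighter than $e$. Applying $(\ast)$ to $f$ at the start of the round shows that the centers of $A$ and $B$ are joined by edges of $R$ no heavier than $f$. So $(\ast)$ still holds for $e$.

Finally, retire the edges that now lie inside a cluster. By $(\ast)$, they are $R$-heavy. We have $N_{i+1}\le|H|$. Since $x_i\ge2^{16}$,

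$$N_{i+1}x_{i+1}\le2N_ix_i^{3/4}\le N_ix_i/8,\qquad\text{and so}\qquad N_ix_i\le8^{1-i}n'/p. \tag{4.1}$$

In round $I$ we have $k_I>n$, so every bundle is selected and no live edge remains.

*Counting light edges.* An $R$-light edge must be retired either at a failed cluster or in a selected bundle. Condition on the state before round $i$, which is independent of $R_i$.

By Lemma 2.2, a cluster fails with probability at most $16/x_i^2+\varepsilon$. So the expected number of edges retired at failed clusters is at most $2m'(16/x_i^2+\varepsilon)$.

Now consider a selected bundle. If it contains $e$ and a lighter edge $e'\in R_i$, then $(\ast)$ applied to $e$ and $e'$ shows that $e$ is $R$-heavy. Hence its $(j+1)$th lightest edge is $R$-light only if $R_i$ misses the first $j$. For $j\ge 1$, this has probability at most $\min\{1,64/(p_ij)^2\}+\varepsilon$. The bundle therefore has, in expectation, at most $O(1/p_i)$ light edges plus an $\varepsilon$ fraction of its size. At most $N_ik_i$ bundles are selected.

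Summing over the rounds and using (4.1), the expected number of $R$-light edges is

$$\sum_{i\le I}O\!\left(\frac{m'}{x_i^2}+\varepsilon m'+\frac{8^{-i}n'}{p\,p_i^2}\right)=O\!\left(pm'+\frac{n'}{p^3}\right).\qquad∎$$

#### 4.2.2 The recursion

We use the parallel verification algorithm of King, Poon, Ramachandran and Sinha [KPRS97]. Given a forest $F$ in a weighted graph, it identifies the $F$-heavy edges deterministically in linear work and logarithmic depth, accessing the weights only by comparisons. If $F$ is the MSF of $R$, then the $F$-heavy edges are exactly the $R$-heavy edges.

*Proof of Theorem 4.2.* Set

$$a^*=2\lceil\log L\rceil,\qquad a_0=16,\qquad a_{j+1}=\min\{2^{a_j/2},a^*\},\qquad q_j=2^{-a_j}.$$

Let $J-1$ be the first index with $a_{J-1}=a^*$. Then $J=O(\log^*n)$. Draw independent seeds $y_0,\dots,y_{J-1}$ for Lemma 4.6, which takes $O((\log\log n)^2\log^*n)$ bits in total.

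We follow the recursion of [KKT95]. A call at level $J$ runs Borůvka steps to completion. A call at level $j<J$ proceeds as follows.

1. Perform $4a_j$ Borůvka steps. At most $nq_j^4$ vertices remain.
2. Number the remaining edges in input order, and draw $R$ from Lemma 4.6 with $p=q_j$ and seed $y_j$.
3. Compute the MSF $F$ of $R$ by a call at level $j+1$.
4. Delete the $F$-heavy edges, and compute the MSF of the rest by another call at level $j+1$. Return it together with the edges of Step 1.

Every call returns the MSF of its graph, for any seeds. Since that forest is unique, the graphs passed to the two child calls depend only on the parent's graph and $y_j$. By induction, the graph of every call at level $j$ is independent of $y_j$. So Lemma 4.6 applies to each such call, even though they all share a seed.

*Work.* By Lemma 4.6, each call at level $j+1$ has $O(q_j(m+n))$ edges in expectation. There are $2^j$ calls at level $j$. Apart from a polylogarithmic additive term, a call costs $O(a_j)$ expected work per edge if $j<J$, and $O(L)$ per edge if $j=J$. The expected work is therefore

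$$O(m+n)\cdot\Big(a_0+\sum_{1\le j<J}2^ja_jq_{j-1}+2^JLq_{J-1}\Big).$$

For $1\le j<J$ we have $a_jq_{j-1}\le2^{-a_{j-1}/2}$ and $a_{j-1}\ge4j$, so the $j$th term of the sum is at most $2^{-j}$. The last term is at most $2^J/L=o(1)$. The total is $O(m+n)$.

*Depth.* There are $2^{O(\log^*n)}$ calls, and each has polylogarithmic depth outside its child calls. ∎
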